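# The Length of Continuation Paths in Random Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuation method of Govindan and Wilson finds a Nash equilibrium by following the equilibria of a game along a ray of payoff perturbations. Blum, Shelton, and Koller made each of its steps efficient for graphical games. They observed that on random games the number of steps seemed to grow linearly with the number $n$ of agents, and they asked for an analysis and for a good way to choose the ray. We show that the growth is superpolynomial and that, in general, no ray chosen in advance avoids this. On almost every regular graph of fixed degree at least three, every ray gives a path of length at least $\exp(\sqrt n/\operatorname{polylog} n)$ with overwhelming probability over independent payoffs. The ray may be tailored to the graph, may have entries of any size, and may depend on $n/\operatorname{polylog} n$ bits of information about the payoffs. On every connected graph of bounded degree, random rays and the linear tracing procedure give length $\exp(\Omega(\sqrt n))$. On graphs of bounded bandwidth, by contrast, a ray graded along the graph gives polynomial length. For two-action rings our upper and lower bounds match, up to constants in the exponent and a polynomial factor.

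## 1. Introduction

Graphical games (Kearns, Littman, & Singh, 2001) describe many agents, each of whom is affected by only a few others. A standard way to compute an exact Nash equilibrium of such a game is the continuation method of Govindan and Wilson (2003; GW hereafter). Each action receives a bonus, initially so large that the equilibrium is obvious. The bonuses are then scaled down to zero along a ray, and the equilibrium is followed as it moves.

Blum, Shelton, and Koller (2006; BSK hereafter) showed that one step of this method takes polynomial time on a graph of bounded degree. The running time therefore depends on the number of steps, which grows with the number of changes of support. With their adaptive step size turned off, BSK saw roughly linear growth on games with random payoffs. They posed the analysis of this number as an open problem, and they asked whether the ray can be selected so as to make the method faster.

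Related methods are known to be slow on carefully designed games (Savani & von Stengel, 2006; Goldberg, Papadimitriou, & Savani, 2013). Such results leave open the possibility that typical games are easy, or become easy once the ray is well chosen.

We rule out both possibilities for rays chosen in advance. Our main theorem concerns a random game on a random regular graph. It says that every ray gives a path of length at least $\exp(\sqrt n/\operatorname{polylog}n)$. The failure probability is so small that even a nearly linear amount of advice about the payoffs does not help. For random rays, which BSK used, we prove a bound of $\exp(\Omega(\sqrt n))$ on every graph of bounded degree without isolated vertices. This covers their ring, road, and grid games with random payoffs. These bounds need no complexity assumption.

The choice of ray does matter on narrow graphs. On rings and roads, bonuses that grow geometrically along the graph reduce the length to a polynomial. For rings with two actions per agent we determine how steep the growth must be.

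### 1.1 Outline and Guide to Background Material

Section 2 defines the games and their paths, and Section 3 states the results. Section 4 constructs small groups of agents that force the path to double back. Section 5 uses them to prove the lower bounds. Section 6 gives the topological argument behind the upper bound, whose probabilistic part is in Appendix B. Section 7 discusses earlier work and what remains open. Outside results are stated where they are used. For the numerical side of the method, which we do not need, see BSK.

## 2. Games and Continuation Paths

### 2.1 Random Graphical Games

The agents $1,\dots,n$ are the vertices of an undirected graph $H$ with maximum degree at most $\Delta$ and no isolated vertices. Each agent has $k\ge2$ actions. In a *graphical game*, an agent's payoff is a table indexed by its own action and those of its neighbors. In a *polymatrix game*, it is a sum of $k\times k$ tables, one for each neighbor. In both cases we call the table entries the agent's *parameters*.

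A *random game* is a game of either kind whose parameters are independent, each with a density of at least $\rho>0$ on $[0,1]$. Uniform and Gaussian payoffs qualify. So does any game with parameters in $[0,1]$ after Gaussian noise of constant variance is added. The *uniform game* is the graphical game with independent uniform entries in $[0,1]$, as in the experiments of BSK.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$, $\Delta$, $\rho$, and any bandwidth or bonus distribution fixed in the statement.

### 2.2 Perturbations

A *ray* $\mathbf b$ assigns a real bonus $b_{v,a}$ to each action $a$ of each agent $v$, with a unique largest bonus for each agent. The game $G\oplus\lambda\mathbf b$ pays $v$ an extra $\lambda b_{v,a}$ for playing $a$. We name each agent's actions $0,1,\dots,k-1$ in nonincreasing order of bonus. The *gap* of $v$ is
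$$\beta_v=b_{v,0}-b_{v,1}>0 .$$

An agent is *pinned* if action $0$ is strictly dominant in $G$. It then plays $0$ in every equilibrium of $G\oplus\lambda \mathbf b$ with $\lambda\geq 0$. Here and below, to play an action means to play it with probability one.

### 2.3 Path Properties

Let $E$ be the set of pairs $(\lambda,\sigma)$ such that $\lambda>0$ and $\sigma$ is a Nash equilibrium of $G\oplus\lambda\mathbf b$. We call $\lambda$ the *level* of the pair. At large levels the only equilibrium has every agent playing $0$. Let $\Gamma$ be the component of $E$ containing these points.

A *descent* is a continuous curve in $E$ whose level tends to $\infty$ at one end and to $0$ at the other. Its *pieces* are the maximal time intervals, possibly single points, on which the support of $\sigma$ is constant. The *length* $L=L(G,\mathbf b)$ is the least number of pieces of a descent.

GW prove that for every game and almost every ray, $\Gamma$ is a one-dimensional manifold without boundary. It is then the path of their algorithm up to the first equilibrium of $G$, and $L$ is its number of pieces. Every piece that is not a point costs an iteration, so following the path takes at least $(L-1)/2$ iterations. Our lower bounds hold for all descents and do not require $\Gamma$ to be a manifold.

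## 3. Average-Case Complexity

Our main result allows the ray to be optimized for the graph.

**Theorem 1.** *Fix $\Delta\ge3$. All but a fraction $o(1)$ of the labeled $\Delta$-regular graphs $H$ on $n$ vertices have the following property. For every ray $\mathbf b$, a random game on $H$ satisfies*
$$\Pr\left[L<\exp\left(\frac{\sqrt n}{\log^C n}\right)\right]\le\exp\left(-\frac{n}{\log^C n}\right).$$

The proof is in Section 5.3. A union bound extends the theorem to rays that depend on the payoffs.

**Corollary 2.** *On the same graphs, let the ray be determined by $H$, by randomness independent of $G$, and by at most $n/\log^C n$ bits that are an arbitrary function of $G$. Then $L\ge\exp(\sqrt n/\log^C n)$ with probability $1-o(1)$.*

On general graphs the bound depends on how widely the gaps are spread. The *scale* of an edge is the larger of the gaps of its two ends. Let $M(\mathbf b)$ be the largest number of edges whose scales lie in one interval $[s,2s]$.

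**Theorem 3.** *For every $H$ and every ray $\mathbf b$, a random game on $H$ has $L\ge\exp(c\sqrt{M(\mathbf b)})$ with probability at least $1-\exp(-cM(\mathbf b))$.*

We say that $H$ has *bandwidth* $D$ if the agents are numbered so that neighbors differ by at most $D$. Rings and roads (grids with two rows) have such numberings with $D=2$. For $0\le W\le n$, the *graded ray* of steepness $W$ is
$$b_{v,a}=e^{Wv/n}\,U_{v,a},$$
where the $U_{v,a}$ are uniform on $[0,1]$ and independent of each other and of the game. For $W=0$ this is an ordinary random ray.

**Corollary 4.** *A random game has $L\ge\exp(c\sqrt N)$ with probability at least $1-2e^{-cN}$ in each of these cases:*

1. *The bonuses are independent draws from a fixed continuous distribution, and $N=n$.*
2. *The ray is fixed, its bonuses are integers in $[0,2^W)$ with $W\ge1$, and $N=n/W$.*
3. *The graph has bandwidth $D$, the ray is graded with steepness $W$, and $N=n/(1+W)$.*

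The linear tracing procedure (Harsanyi & Selten, 1988) starts from a mixed strategy profile $\pi$ called the prior. It is the continuation method in which $b_{v,a}$ is the payoff of action $a$ against $\pi$ (see Balthasar, 2010). This ray depends on the game, but the same bound holds.

**Theorem 5.** *Let $H$ be connected, with $n\ge3$. For every fixed prior, the tracing path of a random game has $L\ge\exp(c\sqrt n)$ with probability at least $1-e^{-cn}$.*

These three statements are proved in Sections 5.1 and 5.2. In the other direction we have the following bound.

**Theorem 6.** *Let $H$ have bandwidth $D$, and take the uniform game with the graded ray of steepness $W$. There is a constant $\alpha<1$ such that, with probability $1-O(1/n)$,*
$$L\le n^C\exp\left(C\Big(\frac n{1+W}\Big)^{\alpha}\right).$$
*If $H$ is a ring and $k=2$, this holds with $\alpha=1/2$.*

The proof is deferred to Appendix B. On the random ring and road games of BSK, an ordinary random ray therefore gives a length between $\exp(c\sqrt n)$ and $\exp(Cn^\alpha)$, while steepness $W=n$ gives a polynomial length. Corollary 4 and Theorem 6 together give a sharp statement for two actions.

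**Corollary 7.** *For the uniform two-action game on a ring with $W=0$, we have $L=\exp(\Theta(\sqrt n))$ with high probability. A graded ray gives polynomial length with high probability if and only if $W=\Omega(n/\log^2n)$.*

## 4. Switches

### 4.1 Nested Windows

Let $P$ be a set of agents with two distinguished members $u$ and $w$. Let $E^0$ be the set of points of $E$ at which all of $P$ plays $0$. Let $E^1$ be the set at which $u$ and $w$ both play $1$. These sets are closed and disjoint. We call $P$ a *switch with window* $(\ell,h)$, where $0<\ell<h$, if:

- $E^0$ contains every point with $\lambda>h$, and $E^0\cap\{\lambda>\ell\}$ is open in $E$;
- $E^1$ contains every point with $\lambda<\ell$, and $E^1\cap\{\lambda<h\}$ is open in $E$.

A family of intervals is *nested* if, for any two of them, both endpoints of one lie strictly between the endpoints of the other.

**Lemma 8.** *If there are $q$ switches with nested windows, then every descent meets at least $3^q$ different supports.*

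*Proof.* Say that a switch is in state $0$ on $E^0$, in state $1$ on $E^1$, and in state $*$ elsewhere. The support determines the state.

Consider a curve in $E$ that starts above $h$ and ends below $\ell$. The set $E^0$ is open and closed above level $\ell$, so the curve stays in state $0$ until it first reaches $\ell$. Similarly, it is in state $1$ after its last visit to $h$. Let $t_1$ be its first time in $E^1$, and let $t_0$ be its last time in $E^0$ before $t_1$. Openness forces $\lambda(t_0)\le\ell$ and $\lambda(t_1)\ge h$. Between these times the state is $*$.

Thus, for each of the three states, some part of the curve stays in that state and takes every level in $(\ell,h)$. The same holds for a curve run in the opposite direction. Each such part contains a curve running from one side of the next smaller window to the other. Applying the argument repeatedly, from the outermost window inward, produces all $3^q$ combinations of states. ∎

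### 4.2 Two Constructions

Call $P$ *sealed* if its outside neighbors are pinned and, for each member, action $1$ strictly dominates actions $2,\dots,k-1$ in $G$. Throughout $E$, the members then use only actions $0$ and $1$.

For $v\in P$, let $D_v$ be the payoff of action $1$ minus that of action $0$ in $G$, with the outside neighbors playing $0$. It is a multi-affine function of the probabilities with which the neighbors of $v$ in $P$ choose action $1$. Agent $v$ must play $1$ if $D_v>\lambda\beta_v$, and $0$ if $D_v<\lambda\beta_v$. Strict inequalities persist at nearby points of $E$, which is how we verify openness.

Fix $\varepsilon=1/200$.

**Lemma 9 (short switch).** *Let $u,w$ be adjacent, with $\beta_w\le\beta_u$, and let $\varepsilon/4\le d<d'\le2\varepsilon$. Suppose $P=\{u,w\}$ is sealed and*
$$D_u(0)=d,\qquad D_u(1)=d',\qquad D_w(0)<0,\qquad D_w(1)>2\varepsilon .$$
*Then $P$ is a switch with window $(\ell,h)=(d/\beta_u,\;d'/\beta_u)$.*

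*Proof.* Above $h$, agent $u$ plays $0$, and hence so does $w$. This pair of actions is strict at every level above $\ell$. Below $h$ we have $\lambda\beta_w\le\lambda\beta_u<d'\le2\varepsilon$, so the pair $(1,1)$ is strict. Below $\ell$, agent $u$ plays $1$, and hence so does $w$. ∎

Both ends of this window are tied to the gap of one agent, so a ray with widely spread gaps can keep such windows apart. The second construction uses that spread to make a long window.

**Lemma 10 (long switch).** *Let $P$ consist of the agents of a simple path $v=p_0,p_1,\dots,p_j=w,u$ in $H$, with $j\ge1$. Assume $\beta_v\ge4\beta_u$, and $\beta_{p_i}\le\beta_u$ for $1\le i\le j$. Let $d,d'\in[\varepsilon,2\varepsilon]$. Suppose $P$ is sealed and the following hold at all profiles in $\{0,1\}^P$:*

1. *$d\le D_v<3\varepsilon$, and $D_v=d$ when all play $0$.*
2. *For $1\le i<j$, $D_{p_i}>2\varepsilon$ if $p_{i-1}$ plays $1$, and $D_{p_i}<0$ otherwise.*
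3. *$D_w>2\varepsilon$ if $p_{j-1}$ or $u$ plays $1$, and $D_w<0$ otherwise.*
4. *$D_u<0$ if $w$ plays $0$. If $w$ plays $1$ then $D_u\ge d'$, with equality when only $w$ plays $1$.*

*Then $P$ is a switch with window $(\ell,h)=(d/\beta_v,\;d'/\beta_u)$.*

*Proof.* The assumption $\beta_v\ge 4\beta_u$ gives $\ell<h$. Above $h$ we have $\lambda\beta_v>4\varepsilon$, so $v$ plays $0$, and then $p_1,\dots,p_{j-1}$ play $0$ in turn. Now $D_u$ is a convex combination of $d'$ and a negative number, so $u$ plays $0$. Finally $w$ plays $0$. This profile is strict at every level above $\ell$.

Below $h$, every member $p\ne v$ has $\lambda\beta_p<d'\le2\varepsilon$. So if $u$ and $w$ both play $1$, both choices are strict whatever the other members do. Below $\ell$, agent $v$ plays $1$, and then $p_1,\dots,p_j,u$ play $1$ in turn. ∎

The path in Lemma 10 is allowed to have chords.

### 4.3 Switches in Random Games

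**Lemma 11.** *Fix agents and gaps as in Lemma 9 or Lemma 10, and a measurable set $A$ of pairs $(d,d')$ allowed by that lemma. A random game satisfies its hypotheses for some $(d,d')\in A$ with probability at least $c^{|P|}\operatorname{area}(A)$.*

*Proof.* The hypotheses involve at most $(\Delta+1)|P|$ agents and constrain each agent's parameters separately. An outside neighbor is pinned with probability at least $c$.

For the members we first give explicit payoffs. Let $x_p$ indicate that $p$ chooses action $1$. Give action $0$ the payoff $1/2$, action $1$ the payoff $1/2+f$, and all other actions the payoff $1/4$. For the short switch take
$$f_u=d+(d'-d)x_w,\qquad f_w=-\varepsilon+4\varepsilon x_u .$$
For the long switch take
$$
\begin{aligned}
f_v&=d+\tfrac{\varepsilon}{2\Delta}\textstyle\sum_{p} x_p, &
f_{p_i}&=-\varepsilon+4\varepsilon x_{p_{i-1}}\quad(1\le i<j),\\
f_w&=-\varepsilon+4\varepsilon x_{p_{j-1}}+4\varepsilon x_u, &
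f_u&=-\varepsilon+(d'+\varepsilon)x_w+\tfrac{\varepsilon}{2\Delta}\textstyle\sum_{p\ne w}x_p ,
\end{aligned}
$$
where each sum runs over the agent's neighbors in $P$. In a polymatrix game, put the constants $1/2,1/2,1/4$ in each of the agent's tables, and add each term of $f$ to an appropriate table.

Apart from the equations that fix $d$ and $d'$, all the hypotheses hold with a constant margin. They therefore hold on a ball of constant radius, inside the unit cube, around these parameters.

The values among $d,d'$ that belong to a given agent are a surjective linear function, of bounded norm, of its parameters. The fiber over each allowed value meets the corresponding ball in a disk of constant radius. By Fubini's theorem, the measure of the good parameters has density at least $c$ at that value. Multiplying over the agents proves the lemma. ∎

## 5. Lower Bounds

### 5.1 Arbitrary Graphs

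*Proof of Theorem 3.* Among the $M(\mathbf b)$ edges with scale in $[s,2s]$, greedily choose $M'\ge cM(\mathbf b)$ whose closed neighborhoods are disjoint. Apply Lemmas 9 and 11 to each, with $u$ the end of larger gap. The outcomes are independent. For a constant $p>0$, the law of each edge's window dominates $p$ times the uniform law on the rectangle
$$\Big(\frac{\varepsilon}{4s},\frac{\varepsilon}{2s}\Big)\times\Big(\frac{\varepsilon}{2s},\frac{\varepsilon}{s}\Big).\tag{1}$$

Divide this rectangle into an $r\times r$ grid of open cells, where $r=\lceil\sqrt{2M'}\,\rceil$, and reveal the edges one at a time. At most half of the cells are ever occupied by windows, so each edge occupies a new cell with conditional probability at least $p/2$. By the Chernoff bound, at least $pM'/4$ cells become occupied, except with probability $e^{-pM'/16}$.

One of the $2r-1$ antidiagonals then has at least $pM'/(8r)$ occupied cells. Along an antidiagonal the lower endpoint increases while the upper endpoint decreases, so these windows are nested. Lemma 8 completes the proof. ∎

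*Proof of Corollary 4.* It suffices to show that $M(\mathbf b)\ge cN$, except with probability $e^{-cN}$.

In case 1, take a matching of $cn$ edges. Their scales are independent and lie in a suitable fixed interval $[s,2s]$ with constant probability, so the Chernoff bound applies.

In case 2, there are at least $n/2$ edges, and their scales lie in $\lceil W\rceil$ dyadic intervals.

In case 3, take a matching of at least $cN$ edges that each meet the first $\lceil N\rceil$ agents. Their scales are independent and lie in $[1/2,e^{D+2}]$ with constant probability. Apply the Chernoff bound, and cover this range by a constant number of dyadic intervals. ∎

### 5.2 The Tracing Procedure

*Proof of Theorem 5.* Choose $cn$ edges $\{u,w\}$ with disjoint closed neighborhoods. Since $H$ is connected and $n\ge3$, we may name the ends so that $u$ has another neighbor $z$.

This time we name the actions first, and choose payoffs that put the bonuses of actions $0$ and $1$ in the right order. Let action $0$ of $z$ and action $1$ of $u$ each have probability at most $1/2$ under $\pi$. Use the payoffs in the proof of Lemma 11, but with
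$$f_w=-5\varepsilon+8\varepsilon x_u,\qquad f_u=d+(d'-d)x_w-g\cdot\mathbf 1[z\text{ does not choose }0].$$

A strictly dominated action has a smaller tracing bonus than the action that dominates it. Also $\beta_w=-\mathbb E_\pi f_w\in[\varepsilon,5\varepsilon]$. By choosing $g\in[0,28\varepsilon]$, we can give $\beta_u=-\mathbb E_\pi f_u$ any value in $[6\varepsilon,12\varepsilon]$. So the action names are consistent and the hypotheses of Lemma 9 hold, with margins that do not depend on $\pi$.

The triple $(d,d',\beta_u)$ is a surjective linear function, of bounded norm, of the parameters of $u$. As in Lemma 11, the good event has density at least $c$ over the whole range of this triple. The law of the window therefore dominates a constant times the uniform law on the rectangle (1), with $s=6\varepsilon$. The rest of the proof of Theorem 3 applies unchanged. ∎

### 5.3 Arbitrary Rays

A ray with widely spread gaps in effect releases the agents one at a time, in an order of its designer's choosing. We show that a random regular graph has no good order.

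Given an order on the vertices, each edge spans an interval. A *rainbow* is a set of edges whose intervals are nested. The next lemma adapts a counting argument of Wood (2008). Put $t=\lceil n/\log n\rceil$.

**Lemma 12.** *Fix $\Delta\geq 3$. There is a constant $c_0>0$ such that almost every $\Delta$-regular graph has the following property. Let $F$ be any spanning forest with at most $2t$ trees. List the trees in any order, and order the vertices first by tree and then by label. Then every set of at least $n/8$ edges outside $F$ contains a rainbow of size $q=\lceil c_0\sqrt n\,\rceil$.*

*Proof.* We count the graphs that fail. There are at most $(n+1)^n$ forests and $(2t)!=e^{O(n)}$ orders of the trees.

Next consider a set of $m_0=\lceil n/8\rceil$ edges with no rainbow of size $q$. Classify each edge by the size of the largest rainbow in which it is outermost. This gives fewer than $q$ classes, none containing a nested pair. Such a class is determined by its multisets of left and right endpoints, since these must be matched in increasing order. So the whole set is determined by listing, at each vertex, the class and side of each incident edge. There are at most $(\Delta+1)^n(2q)^{2m_0}$ such lists.

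The number of remaining edges is $m_1\le\Delta n/2-n+2t-m_0$. They can be chosen in at most $n^{2m_1}/m_1!\le e^nn^{m_1}$ ways. In total, at most
$$e^{Cn}\,n^{\Delta n/2}\,(q^2/n)^{m_0}$$
graphs fail, where $C$ does not depend on $c_0$. For large $n$ with $\Delta n$ even, there are at least $(n/3\Delta)^{\Delta n/2}$ labeled $\Delta$-regular graphs (see Wood, 2008, Lemma 1). The ratio tends to zero if $c_0$ is small. ∎

We need two further facts.

- For $\Delta\ge3$ there is $\eta>0$ such that, in almost every $\Delta$-regular graph, at least $\eta|S|$ edges leave each vertex set $S$ with $|S|\le n/2$ (Bollobás, 1988).
- Given independent random variables, let $X$ be the size of their largest subfamily having some fixed property that is inherited by subfamilies. Then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ (Boucheron, Lugosi, & Massart, 2000).

*Proof of Theorem 1.* Fix a graph with the expansion property and the property of Lemma 12, and fix any ray.

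*Step 1: links.* Let $T$ consist of the $t$ agents with the largest gaps, with ties broken arbitrarily. By expansion, the set of vertices within a given distance of $T$ grows by a factor of at least $1+\eta/\Delta$ per step until its size exceeds $n/2$. After that, its complement shrinks by a factor of $1-\eta/\Delta$ or better per step. So for some $r=O(\log\log n)$, all but at most $t$ vertices are within distance $r$ of $T$.

Let $F$ be a breadth-first forest of depth $r$ rooted at $T$, with each remaining vertex added as an isolated root. It has at most $2t$ trees, each of size at most $\Delta^{r+1}$.

A *link* is an edge that joins two different trees and touches no root. Extending it along the two trees gives a simple path with at most $2r+2$ agents. The ends of this path are in $T$. Its interior is nonempty and avoids $T$, so every interior gap is at most both end gaps. Greedily color the links with $\chi=\Delta^{O(r)}\le\log^Cn$ colors, so that paths of the same color have disjoint closed neighborhoods.

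*Step 2: windows.* For each $v\in T$ let $\theta_v=\xi_v/\beta_v$, where the $\xi_v$ are auxiliary independent variables, uniform on $[\varepsilon,2\varepsilon]$. Consider a link $e$ whose path has ends $u$ and $v$, with $\beta_u\le\beta_v$. Let $I_e$ be the interval between $\theta_u$ and $\theta_v$.

If $\beta_v\ge4\beta_u$, then $I_e$ is the window of a long switch on this path with $(d,d')=(\xi_v,\xi_u)$.

Otherwise, the endpoints of $I_e$ multiplied by $\beta_u$ form a pair with $\varepsilon/4\le d<d'\le2\varepsilon$, whose density is at most $8/\varepsilon^2$. In this case $I_e$ is the window of a short switch on $u$ and its neighbor on the path.

In both cases Lemma 11 shows that the law of the window actually produced by the game dominates $p$ times the law of $I_e$, where $p=c^{2r+2}\ge\log^{-C}n$. Within one color class, the links use disjoint parameters and disjoint variables $\xi_v$. For any one class we can therefore couple the game with the following experiment. Draw the $\xi_v$, and *retain* each link of the class independently with probability $p$. Under the coupling, $I_e$ is the window of a switch for every retained link $e$.

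*Step 3: rainbows.* Fix any outcome with distinct $\theta_v$. Order the trees rooted in $T$ by these values, and put the other trees last. At least $n/2-2\Delta t$ edges lie outside $F$ and touch no root. By Lemma 12, we can successively remove from them $j=\lceil n/(4q)\rceil=O(\sqrt n)$ disjoint rainbows of size $q$.

In one rainbow, the edges having both ends in a single tree all lie in the same tree. So there are at most $\Delta^{r+1}$ of them. For large $n$, the $j$ rainbows therefore contain at least $n/5$ links. Links of one color have pairwise disjoint pairs of roots. Hence links of one color in one rainbow have nested intervals $I_e$.

*Step 4: concentration.* For a color class, let $X$ be the largest number of its retained intervals that can be partitioned into at most $j$ nested families. Step 3 holds for almost every outcome of the $\xi_v$. So the values of $\mathbb EX$ for the different classes sum to at least $pn/5$. Fix a class with $\mathbb EX\ge pn/(5\chi)$, and use the coupling for this class.

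The property defining $X$ is inherited by subfamilies. Thus $X\ge pn/(10\chi)$, except with probability $\exp(-pn/(40\chi))$. In that event the game has at least
$$\frac{pn}{10\chi j}\ge\frac{\sqrt n}{\log^Cn}$$
switches with nested windows. Lemma 8 completes the proof. ∎

## 6. Exploiting Structure

On a graph of bounded bandwidth, pinned agents cut a random game into small parts. This section shows that in such a game, nesting is the only way for the parts to combine into a long path.

### 6.1 Blocks

An equilibrium is *regular* if every best response is in its support and the indifference equations on that support have a nonsingular Jacobian. A real number $\lambda$ is a *critical level* if $G\oplus\lambda\mathbf b$ has an equilibrium that is not regular. Over an interval of positive levels with no critical level, the implicit function theorem and compactness show that $E$ is a finite disjoint union of graphs over $\lambda$. Each has constant support. We call these graphs *strands*.

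Suppose that deleting some pinned agents leaves *blocks* of agents with no edges between different blocks. Each block $B$ has its own game, with the deleted agents playing $0$, and its own path $\Gamma_B$. Assume:

- **(B1)** Each $\Gamma_B$ is a one-dimensional manifold without boundary.
- **(B2)** Each block has finitely many critical levels, and no positive level is critical for two blocks.
- **(B3)** At each level, the sets of equilibria of $B$ with the various supports have at most $K_B$ connected components in total.

An *interval of $B$* is an interval whose endpoints are two distinct positive critical levels of $B$. A *chain* is a nested family of intervals belonging to distinct blocks. Its *weight* is the product of $K_B$ over these blocks. The empty chain has weight $1$.

### 6.2 Counting Crossings

**Lemma 13.** *At any positive noncritical level, the number of points of $\Gamma$ is at most the total weight of all chains.*

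*Proof.* For a set $S$ of blocks, consider the tuples of points of the paths $\Gamma_B$, $B\in S$, that have a common level. At any level, all but at most one of these paths are locally strands. So the tuples form a one-dimensional manifold. Let $\Gamma_S$ be its component containing the points of large level. When $S$ contains all blocks, this is $\Gamma$.

The manifold $\Gamma_S$ is not compact, so it is a copy of the real line. The level is a proper function on it, and there is only one strand at large levels. Hence one end tends to level $\infty$ and the other to level $0$. In particular, $\Gamma_S$ has a single strand above all critical levels and a single strand below all positive critical levels.

For positive noncritical $a<a'$, a *crossing* of $[a,a']$ is a component of $\Gamma_S\cap\{a\le\lambda\le a'\}$ that meets both levels. It is an arc that meets them only at its two ends. Let $N_S(a,a')$ count the crossings. This number changes only when $a$ or $a'$ passes a critical level. It equals $1$ if $a$ is below, or $a'$ is above, all positive critical levels.

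For positive critical levels $\ell<h$, write $\ell^\pm$ and $h^\pm$ for levels just above and below them, and set
$$\delta(\ell,h)=N_S(\ell^+,h^-)-N_S(\ell^-,h^-)-N_S(\ell^+,h^+)+N_S(\ell^-,h^+).$$
Summing these terms telescopes to
$$N_S(a,a')=1+\sum_{\ell<a,\;h>a'}\delta(\ell,h).\tag{2}$$

Consider a component of $\Gamma_S\cap\{\ell^-\le\lambda\le h^+\}$ that contains $r$ crossings of $[\ell^+,h^-]$. If $r=0$, it contributes nothing to $\delta(\ell,h)$. Otherwise each of its two ends accounts for exactly one crossing in the two subtracted terms, and the component contributes to the last term exactly when $r$ is odd. Its contribution is therefore $r-2+\mathbf 1[r\text{ odd}]$. This is at most $r$, and it vanishes for $r=1,2$.

We claim that $r\le2$ when $\ell$ is critical for a block $B$ and $h$ is critical for a different block. Suppose instead that $r\ge3$. Let $Q$ be the part of the component with levels in $[\ell,h]$, which is an arc. Its projections lie in a component of $\Gamma_B\cap\{\ell\le\lambda\le h\}$ and in a component of $\Gamma_{S\setminus B}\cap\{\ell\le\lambda\le h\}$. Parametrize these two compact intervals by $x\in[0,1]$ and $y\in[0,1]$. Then $Q$ is a simple arc in the unit square, with three properties:

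- Its ends are corners, since both projections leave their intervals there.
- Its points of level $h$ have $x\in\{0,1\}$, since $h$ is not critical for $B$.
- Its points of level $\ell$ have $y\in\{0,1\}$, since $\ell$ is not critical for the other blocks.

These properties are symmetric under exchanging $(x,h)$ with $(y,\ell)$. So we may assume that $Q$ starts at $z_0=(0,0)$, at level $h$. Its points of level $\ell$ then lie on the side $y=1$. Because $r\ge3$, the arc goes on to visit points $z_1,z_2,z_3$ of levels $\ell,h,\ell$, in this order. It ends at a corner $z_*$, possibly equal to $z_3$. The corner $(0,1)$ is not on $Q$, because its coordinates have different levels. So $z_*$ has $x=1$.

If $z_2$ has $x=0$, then $z_0,z_2,z_1,z_*$ occur in this order around the square. The subarcs $z_0z_1$ and $z_2z_*$ must then intersect.

If $z_2$ has $x=1$, then $(1,1)$ is also not on $Q$, so $z_*=(1,0)$. Now $z_0,z_3,z_2,z_*$ occur in this order around the square, and the subarcs $z_0z_2$ and $z_3z_*$ must intersect.

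Both cases contradict the simplicity of $Q$, which proves the claim.

So $\delta(\ell,h)=0$ unless $[\ell,h]$ is an interval of a single block $B$. In that case
$$\delta(\ell,h)\le N_S(\ell^+,h^-)\le K_B\,N_{S\setminus B}(\ell^+,h^-).$$
For the second inequality, note that a crossing is determined by its lower end. The $B$-coordinate of that end has at most $K_B$ possible values, and the other coordinates form the lower end of a crossing of $\Gamma_{S\setminus B}$.

Substitute this bound into (2) and use induction on $|S|$, starting from $N_\emptyset=1$. It follows that $N_S(a,a')$ is at most the total weight of the chains from $S$ whose intervals all contain $[a,a']$. Taking $a'$ just above $a$ proves the lemma. ∎

## 7. Discussion and Conclusions

### 7.1 Related Work on Equilibrium Computation

Savani and von Stengel (2006) construct games on which every Lemke–Howson path is exponentially long. Goldberg et al. (2013) prove that computing the outcome of several homotopy methods, including linear tracing, is PSPACE-complete. They also exhibit exponentially many reversals of direction. Chen, Deng, and Teng (2009) and Boodaghians, Brakensiek, Hopkins, and Rubinstein (2020) prove PPAD-hardness for two-player games with added noise. All of these results start from a designed game. We know of no earlier superpolynomial lower bound for these methods on games with independent, identically distributed payoffs.

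For random two-player games, Bárány, Vempala, and Vetta (2007) show that equilibria with small support are likely to exist, and are therefore easy to find. For random graphical games, Daskalakis, Dimakis, and Mossel (2011) use small subgames that occur by chance to rule out pure equilibria. Our switches occur for the same reason, although it is their joint effect that matters here.

Graded rays resemble the lexicographic starting vectors in the average-case analysis of the simplex method by Adler and Megiddo (1985). Elkind, Goldberg, and Goldberg (2006) solve two-action games on rings in polynomial time, and we borrow their use of fractional linear maps in Claim 6.2. Their result shows that the long paths of Corollary 7 arise on games that are not themselves hard.

### 7.2 Related Work on Nesting

Roychowdhury and Melville (2006) observed that nested turning points can make homotopy methods for circuits extremely slow, and Lemma 8 is a form of that observation. Following several paths at a common level is the mountain climbing problem (Goodman, Pach, & Yap, 1989). The order $\sqrt n$ is that of the longest increasing subsequence of a random permutation (Hammersley, 1972). The mixed difference $\delta$ in Lemma 13 is modeled on the multiplicity formula for persistence diagrams (Cohen-Steiner, Edelsbrunner, & Harer, 2007).

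Rainbows come from the theory of queue layouts (Heath & Rosenberg, 1992). Wood (2008) finds $\Delta$-regular graphs in which every vertex order has a rainbow of size $\Omega(n^{1/2-1/\Delta})$. Long switches let us treat whole trees as single vertices, which is why we reach the exponent $1/2$ for every $\Delta\ge3$.

### 7.3 Conclusion and Further Work

The continuation path of a random graphical game is superpolynomially long for ordinary rays. A graded ray removes the difficulty on graphs of bounded bandwidth, and no ray fixed in advance removes it on typical regular graphs.

Our constants are very small, so the theorems are consistent with the growth that BSK saw at the sizes they tested. The theorems concern the exact path. They do not cover heuristics that leave it, or rays computed from the whole game without restriction, such as those produced by iterated polymatrix approximation.

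Several questions remain. We have a matching upper bound only for two-action rings. For other graphs of bounded bandwidth we place the exponent between $1/2$ and some $\alpha<1$, and for general graphs we have no subexponential bound. We also do not know whether some fixed ray gives polynomial length on square grids.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $H,\ n,\ k,\ \Delta$ | graph, number of agents, actions per agent, degree bound |
| $\mathbf b,\ \beta_v,\ \lambda$ | ray, gap of agent $v$, level |
| $E,\ \Gamma,\ L$ | equilibria along the ray, continuation path, length |
| $D_v$ | advantage of action $1$ over action $0$ in $G$ |
| $(\ell,h)$ | window of a switch, or a pair of critical levels |
| $D,\ W$ | bandwidth, steepness of a graded ray |
| $N_S(a,a')$ | number of crossings of $[a,a']$ by the path of the blocks in $S$ |

## Appendix B. Proof of Theorem 6

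Renaming actions by bonus leaves the payoffs uniform and independent of the ray. Divide the agents into consecutive groups of $D$, the last possibly smaller. A group is a *wall* if all its agents are pinned. No edge passes over a wall, so we can take the maximal runs of groups that are not walls as the blocks.

A *segment* is any union of consecutive groups other than the set of all agents. Its game is obtained by fixing all other agents at action $0$. A segment with $m$ agents contains no wall with probability at most $e^{-c_1m}$, for a constant $c_1>0$. Hence, with probability $1-O(1/n)$, all blocks are segments with $O(\log n)$ agents.

Let $B$ be a segment with $m$ agents, the first of which is $v_B$. Let $R_B$ be the largest of its $km$ variables $U_{v,a}$. Define
$$\hat b_{v,a}=e^{W(v-v_B)/n}\,U_{v,a}/R_B,\qquad x_B=-Wv_B/n,\qquad Y_B=-\log R_B .$$
Then $Y_B$ is exponential with rate $km$, and it is independent of $\hat{\mathbf b}$ and the payoffs. The positive critical levels $\lambda$ for $\mathbf b$ correspond to those for $\hat{\mathbf b}$, written $\hat\lambda$, by
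$$\log\lambda=\log\hat\lambda+x_B+Y_B.\tag{3}$$
Let $T_B$ be the largest value of $|\log\hat\lambda|$, or $0$ if there is no positive critical level.

**Claim 6.1.** *There is a constant $A>1$ such that the following holds with $K_B=A^m$. Almost surely, $B$ satisfies (B3) and has at most $K_B$ critical levels. Moreover, $\mathbb E\,e^{T_B/2}\le K_B$.*

*Proof.* The realizations of all sign conditions on $O(m)$ polynomials of bounded degree in $O(m)$ variables have at most $C^m$ connected components in total (Basu, Pollack, & Roy, 2005). This gives (B3).

Next we follow the genericity argument of Harsanyi (1973). Fix a game and a support. By Sard's theorem, for almost all bonuses on that support the indifference equations have only nonsingular solutions, and hence countably many. For almost all bonuses off the support, no unused action is tied at any of these solutions. Our payoffs have a density, so by Fubini's theorem any fixed level is almost surely noncritical. The critical levels therefore almost surely form a null set.

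For each support, the nonregular equilibria at all real levels are described by $O(m)$ polynomials of bounded degree, once a unit kernel vector is added in the singular case. These sets have at most $C^m$ components in total. Each component projects to an interval of critical levels, which must be a point. So there are at most $C^m$ critical levels.

It remains to bound $T_B$. A critical level $\hat\lambda$ is at most the reciprocal of the smallest gap of $\hat{\mathbf b}$, because above that level action $0$ is strictly dominant for everyone. An agent's gap is below $\tau$ with probability at most $k\tau$. So a critical level exceeds $1/\tau$ with probability at most $mk\tau$.

For small levels, condition on $\hat{\mathbf b}$ and regard it as a direction $\mathbf d$ in the unit cube of payoff entries. We have $\|\mathbf d\|_1\le C^m$. Moving the payoffs by $s\mathbf d$ shifts every critical level by $-s$. On almost every line in this direction, the values of $s$ that put a critical level in $(0,\tau)$ therefore have measure at most $C^m\tau$. The projection of the cube along $\mathbf d$ has area $\|\mathbf d\|_1/\|\mathbf d\|_2$. So a critical level lies in $(0,\tau)$ with probability at most $C^m\tau\|\mathbf d\|_1$.

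Together these bounds give $\Pr[T_B>y]\le C^me^{-y}$. Integrating and enlarging $A$ proves the claim. ∎

Condition (B1) holds almost surely by the theorem of GW. Condition (B2) follows from Claim 6.1 and (3), because the variables $Y_B$ of disjoint segments are independent and continuous.

**Claim 6.2.** *If $H$ is a ring and $k=2$, a segment with $m$ agents almost surely has at most $5m^3$ critical levels.*

*Proof.* For this proof, index the agents in order around the ring, and let $z_v$ be the probability that $v$ chooses action $1$. The segment induces a disjoint union of paths. Agent $v$ is indifferent when
$$a_0+a_1z_{v-1}+a_2z_{v+1}+a_3z_{v-1}z_{v+1}=\lambda\beta_v .$$
The coefficients have a joint density and are independent for different agents. Set
$$M_v(\lambda)=\begin{pmatrix}-a_1&\lambda\beta_v-a_0\\ a_3&a_2\end{pmatrix}.$$
Almost surely this matrix is singular at only one level. Exclude these at most $m$ levels.

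At a solution of the equation, the product of its two partial derivatives is $-\det M_v(\lambda)$. So both derivatives are nonzero, and $M_v(\lambda)(z_{v-1},1)^\top$ is a nonzero multiple of $(z_{v+1},1)^\top$.

The Jacobian of an equilibrium has one diagonal block for each maximal run of mixing agents. That block is tridiagonal, with zero diagonal and nonzero entries next to the diagonal. It is nonsingular when the run has even length. A nonregular equilibrium therefore has either a run of odd length, or an indifferent agent playing a pure action between two runs of even, possibly zero, length.

In both cases, one of the paths contains indifferent agents $i,i+2,\dots,j$ with $z_{i-1},z_{j+1}\in\{0,1\}$. Hence
$$(1,\,-z_{j+1})\;M_j(\lambda)\cdots M_{i+2}(\lambda)M_i(\lambda)\;(z_{i-1},1)^\top=0 .$$
There are at most $4m^2$ such equations, each of degree at most $m$ in $\lambda$. Almost surely none holds identically, because at $\lambda=0$ its left side is a nonzero polynomial in the coefficients. This leaves at most $m+4m^3$ critical levels. ∎

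Let $J_B$ be our bound on the number of critical levels: $5m^3$ for two-action rings, and $K_B$ otherwise. From here on we measure levels on the logarithmic scale. For an integer $x$, put
$$\omega_B(x)=km\,J_B^2\,(2T_B+2)^2\min\{1,\;e^{T_B+1-|x-x_B|}\}.$$

**Claim 6.3.** *Fix $j\ge1$ disjoint segments, and condition on their payoffs and normalized bonuses. The probability that they have nested intervals, one from each segment and all meeting $[x,x+1]$, is at most $\frac1{j!}\prod_B\omega_B(x)$.*

*Proof.* There are at most $\prod_BJ_B^2$ ways to choose the intervals. Fix one. By (3), the lengths are now fixed, say $s_1<\dots<s_j$, and the intervals are translated independently by the $Y_B$. Equal lengths would make nesting impossible.

Put $s_0=-1$. For the shortest interval to meet $[x,x+1]$, its translation must lie in a set of measure $s_1-s_0$. For the $i$-th interval to contain the previous one, its translation must lie in a set of measure $s_i-s_{i-1}$.

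If an interval of $B$ meets $[x,x+1]$, then $Y_B\ge|x-x_B|-T_B-1$. On the sets just described, the density of $Y_B$ is therefore at most $km\min\{1,e^{T_B+1-|x-x_B|}\}$. Finally,
$$s_i-s_{i-1}\le(s_i+2)^2\left(\frac1{s_{i-1}+2}-\frac1{s_i+2}\right).$$
The $j$ differences in parentheses sum to at most $1$, so their product is at most $j^{-j}\le1/j!$. An interval of $B$ has length at most $2T_B$, and the claim follows. ∎

Let $Z$ be the sum of $\prod_BK_B^3$ over all families of disjoint segments that contain no wall and admit nested intervals, one from each segment. The empty family is included. A block has at most $K_B^2$ intervals, so $Z$ bounds the total weight in Lemma 13.

We estimate a small moment of $Z$. Let $\theta,\kappa\in(0,1]$, and define
$$\mu_B(x)=K_B^{3\theta}\;\mathbb E\big[\mathbf 1[B\text{ contains no wall}]\;\omega_B(x)^\kappa\big],\qquad \mu(x)=\sum_B\mu_B(x).$$
The $\theta$-th power of a sum is at most the sum of the $\theta$-th powers, and a probability is at most its own $\kappa$-th power. Every nonempty nested family meets a common interval $[x,x+1]$. Claim 6.3 and the independence of disjoint segments therefore give
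$$\mathbb EZ^\theta\le1+\sum_{x\in\mathbb Z}\sum_{j\ge1}\frac{\mu(x)^j}{(j!)^{1+\kappa}}\le1+\sum_{x\in\mathbb Z}\mu(x)\exp\big(2\mu(x)^{1/(1+\kappa)}\big).\tag{4}$$
The last step uses $\sum_{j\ge0}\mu^j/(j!)^{1+\kappa}\le\big(\sum_{j\ge0}\mu^{j/(1+\kappa)}/j!\big)^{1+\kappa}$.

For $0<\gamma\le\min\{\kappa,1/8\}$ we have
$$\omega_B(x)^\kappa\le C_\gamma\,(kmJ_B^2)^\kappa\, e^{2\gamma T_B}\,e^{-\gamma|x-x_B|}.$$
The Cauchy–Schwarz inequality, Jensen's inequality, and Claim 6.1 then give
$$\mu_B(x)\le C_\gamma\,(kmJ_B^2)^\kappa\,A^{(3\theta+4\gamma)m}\,e^{-c_1m/2}\,e^{-\gamma|x-x_B|}.$$

In the general case, choose the constants $\theta,\gamma,\kappa$ so that $A^{3\theta+4\gamma+2\kappa}\le e^{c_1/4}$. For two-action rings $J_B$ is polynomial in $m$, so we take $\kappa=1$ and require only $A^{3\theta+4\gamma}\le e^{c_1/4}$. In both cases the bound is summable over $m$, and
$$\mu(x)\le C\sum_{v=1}^ne^{-\gamma|x+Wv/n|}.$$
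It follows that $\mu(x)\le Cn/(1+W)$ for every $x$, and that $\sum_x\mu(x)\le Cn$.

Put $\alpha=1/(1+\kappa)$. By (4) and Markov's inequality, with probability at least $1-1/n$,
$$Z\le n^C\exp\big(C(n/(1+W))^\alpha\big).$$

Finally, suppose all blocks have $O(\log n)$ agents. Then there are at most $n^C$ critical levels, and by Lemma 13 they cut $\Gamma$ into at most $n^CZ$ strands. Between two consecutive strands, the path stays at a critical level of one block $B$ while the other blocks stand still. Since $\Gamma_B$ is a line, different pieces of this visit lie in different components counted by (B3). So the visit has at most $K_B\le n^C$ pieces. Hence $L\le n^CZ$, which proves the theorem. ∎
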